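# The Entropic Price of Variance Shrinkage: Sharp Bounds for Factorized Approximations of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized Gaussian variational inference can be nearly exact in its per-component entropy while it underestimates every variance of its target. Margossian and Saul exhibited this effect in a Gaussian model where all pairs of variables interact. We determine how far the effect can be pushed on an arbitrary graphical model. For a connected graph with $n$ nodes, consider the smallest entropy gap at which every variance can be underestimated by a factor of at least two. We prove that this gap equals, up to universal constants, Talagrand's functional $\gamma_1$ of the shortest-path metric. Consequently the per-component gap can vanish if and only if the diameter is $o(n)$, a condition that holds even for the nearest-neighbor square lattice. We then give matching bounds when the correlation matrix has condition number at most $R$. On a $d$-dimensional lattice, for large $R$, the smallest gap is of order $n^{1/d}+n/(\log R)^{d-1}$. Finally we obtain exact leading constants over graphs of maximum degree $\Delta\ge3$, where the smallest gap is $(1+o(1))(\log n)^2/(4\log(\Delta-1))$.

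## 1 Introduction

Variational inference (VI) replaces a target distribution $p$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$. In factorized Gaussian VI (FG-VI), the family consists of Gaussians with diagonal covariance. This approximation tends to understate uncertainty, and the size of the error depends on whether uncertainty is measured by variances or by entropy.

Margossian and Saul (2023) compared these two measures for Gaussian targets on $\mathbb R^n$. They wrote the entropy gap $\mathcal H(p)-\mathcal H(q)$ as a *shrinkage* term, due to the underestimated variances, minus a *delinkage* term, due to the edges that $q$ removes from the graphical model of $p$. Their Theorem 3.6 shows that the two terms can almost cancel. When all correlations are equal, every variance is underestimated by a constant factor, yet the gap is only $O(\log n)$. The graphical model in this example is complete, and they relate it to spin systems with infinite-range interactions.

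Many models in statistics live instead on chains, trees or lattices. The goal of this paper is to find out how nearly the two terms can cancel on a given graph $G$. Let $\mathcal E(G)$ be the smallest entropy gap among Gaussian graphical models on $G$ for which FG-VI underestimates every variance by a factor of at least two. Our main result is that, for every connected graph,

$$\mathcal E(G)\ \asymp\ \gamma_1(G):=\min_{\mu}\ \max_{v}\ \sum_{r=0}^{\infty}\log\frac1{\mu(B(v,r))}. \tag{1}$$

Here $\mu$ ranges over probability measures on the nodes, $B(v,r)$ is the ball of radius $r$ around $v$, and the implied constants are universal. The right side is the majorizing-measure form of Talagrand's $\gamma_1$ functional, which arose in the study of suprema of random processes.

Eq. (1) contains both a lower bound and a construction. The lower bound shows that a logarithmic gap is impossible at bounded degree. The construction shows that a vanishing per-component gap does not require long-range interactions: on the square lattice, all variances can be too small by a factor of $n$ while the gap is $O(\sqrt n)$.

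On graphs of bounded degree, such targets must have uneven shrinkage and ill-conditioned correlations. Margossian and Saul bounded the gap from above in terms of $n$ and the condition number $R$ of the correlation matrix. We show how $R$ bounds it from below. For example, over graphs of maximum degree $\Delta\geq 3$, the smallest per-component gap is

$$\exp\Big(-(1+o(1))\sqrt{2\log(\Delta-1)\log R}\Big),\qquad R\to\infty. \tag{2}$$

Several lines of work precede ours. Variance shrinkage for Gaussian targets was also noted by Turner and Sahani (2011) and Cseke and Heskes (2011). Margossian et al. (2025) extended the trade-off to other divergences, and Odgers et al. (2026) showed that predictive variances can be overestimated. These results do not involve the geometry of the graph. Another literature bounds the mean-field error from above in terms of the Frobenius norm of the interactions (Basak and Mukherjee, 2017; Jain et al., 2018; Lacker et al., 2024). For uniform interactions on regular graphs, those bounds are effective when the degree diverges. We know of no earlier bound that connects the entropy gap, the shrinkage and the metric of the graph.

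Majorizing measures are due to Fernique (1975) and Talagrand (1987). Ding et al. (2012) used the $\gamma_2$ functional of the resistance metric to characterize cover times of graphs. Our construction adapts the known conversion of a majorizing measure into a chaining tree (Talagrand, 2001; Borst et al., 2021), and it estimates covariances by walk sums (Malioutov et al., 2006). Our lower bound rests on a new observation: after rescaling, the diagonal of the matrix logarithm of the covariance is a majorizing measure.

## 2 Preliminaries

Let $p$ be Gaussian with positive definite covariance $\Sigma$, precision $J=\Sigma^{-1}$ and correlation matrix $C$. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the spectral norm, and $\operatorname{cond}(C)$ for the ratio of the extreme eigenvalues of $C$. We use the following known facts.

**Proposition 2.1** (Margossian and Saul, 2023, Sections 2 and 3.1). *The solution $q$ of FG-VI has variances $\Psi_{vv}=1/J_{vv}$. The diagonal shrinkage matrix $S$, with entries $S_{vv}=\Sigma_{vv}/\Psi_{vv}$, satisfies $S_{vv}=(C^{-1})_{vv}\ge1$. Moreover,*

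$$\mathcal H(p)-\mathcal H(q)=\mathrm{KL}(q\|p)=\tfrac12\log|S|-\tfrac12\log|C|^{-1}.$$

Throughout, $G$ is a connected graph on a set $V$ of $n\ge2$ nodes, with diameter $D$ and maximum degree $\Delta$. A *target on $G$* is a Gaussian with $J_{uv}=0$ whenever $u\ne v$ are not adjacent. For $s\ge2$, define

$$\mathcal E_s(G)=\inf\big\{\mathcal H(p)-\mathcal H(q)\ :\ p\text{ is a target on }G,\ \ S_{vv}\ge s\text{ for all }v\big\}.$$

We put $\mathcal E(G)=\mathcal E_2(G)$. We write $\mathcal E(G,R)$ for this infimum under the further constraint $\operatorname{cond}(C)\le R$.

Shifting and rescaling the coordinates does not change $S$, $C$, the gap or the zeros of $J$. We therefore assume that $p$ is centered and that $J_{vv}=1$ for all $v$. Then $\Psi=I$ and $S_{vv}=\Sigma_{vv}$. We set

$$K=\log|\Sigma|=2\big(\mathcal H(p)-\mathcal H(q)\big),\qquad \Lambda=\log\|\Sigma\|,\qquad \varphi(x)=\log x-1+\frac1x .$$

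The function $\varphi$ is nonnegative on $(0,\infty)$ and increasing on $[1,\infty)$.

**Lemma 2.2.**

*(a) If a positive definite $k\times k$ matrix $\Gamma$ has $\operatorname{tr}\Gamma^{-1}\le k$, then $\log|\Gamma|\ge\varphi(\|\Gamma\|)\ge\log\|\Gamma\|-1$.*

*(b) Every target satisfies $\Lambda\le K+1$, $\Lambda\le\log\operatorname{cond}(C)$, and $\log S_{vv}\le K$ for all $v$.*

*Proof.* Part (a) holds because $\log|\Gamma|\ge\log|\Gamma|-k+\operatorname{tr}\Gamma^{-1}=\operatorname{tr}\varphi(\Gamma)$. Taking $\Gamma=\Sigma$ gives $\Lambda\le K+1$.

Next, $\Sigma=S^{1/2}CS^{1/2}$ and $S_{vv}\le\|C^{-1}\|$, so $\|\Sigma\|\le\|C\|\,\|C^{-1}\|$. Finally, $\Sigma_{vv}/|\Sigma|$ is a principal minor of $J$, and so it is at most one by Hadamard's inequality. ∎

We now turn to the graph. For a nonnegative measure $\mu$ on $V$ and $t\geq0$, let

$$\mathcal I_\mu(v)=\sum_{r=0}^\infty\log_+\frac1{\mu(B(v,r))},\qquad N(t)=\min\big\{\mu(V):\ \mathcal I_\mu(v)\le t\text{ for all }v\big\},$$

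where $\log_+=\max(\log,0)$. The counting measure is feasible, and the minimum is attained by compactness and lower semicontinuity. The series diverges if $\mu(V)<1$. Hence $N(t)\ge1$, with equality exactly when $t\ge\gamma_1(G)$. One may think of $N(t)$ as a fractional covering number.

Two elementary inequalities will recur. Let $\beta_r$ be the largest number of nodes in a ball of radius $r$. Double counting gives

$$\frac1n\sum_v\mu(B(v,r))\le\frac{\beta_r\,\mu(V)}n. \tag{3}$$

Also, since $x^\rho/\rho!\le e^x$ for $x>0$,

$$\sum_{j=1}^\rho\log\frac xj\le x. \tag{4}$$

**Proposition 2.3.** *We have*

$$\max\Big\{\frac D2\log2,\ \sum_{r\ge0}\log\frac n{\beta_r}\Big\}\ \le\ \gamma_1(G)\ \le\ D\log\frac{en}D .$$

*In particular, $\gamma_1(G)\ge\log n\ge\log(1+\Delta)$.*

*Proof.* Let $\mu$ be a probability measure. Two nodes at distance $D$ have disjoint balls of radius $\lceil D/2\rceil-1$, and one of these balls has mass at most $1/2$. This gives the first lower bound. The second follows by averaging $\mathcal I_\mu(v)$ over $v$ and applying Jensen's inequality and eq. (3).

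For the upper bound, take $\mu$ uniform. A ball of radius $r<D$ has at least $r+1$ nodes, so $\mathcal I_\mu(v)\le\log(n^D/D!)\le D\log(en/D)$. ∎

## 3 The Smallest Entropy Gap

In this section we prove eq. (1), together with its dependence on the shrinkage factor. We have not optimized the constants.

**Theorem 3.1** (The price of shrinkage). *For every connected graph $G$ and every $s\ge2$,*

$$\frac{\gamma_1(G)+\log s}{260}\ \le\ \mathcal E_s(G)\ \le\ 140\,\big(\gamma_1(G)+\log s\big).$$

Before the proof, we describe the mechanism. A weakly coupled node can have a large variance only if its neighborhood has a much larger one. Variance must therefore grow along any sequence of weak couplings, and the entropy gap pays for the logarithm of its peak. Stronger couplings slow this growth, but they also contribute to the gap. The functional $\gamma_1$ measures the best balance between these two costs.

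### 3.1 The lower bound

Fix a target on $G$ with $S_{vv}\ge2$ for all $v$. We distribute its entropy gap over the nodes by setting

$$m(v)=(\log\Sigma)_{vv},\qquad m(U)=\sum_{v\in U}m(v).$$

**Lemma 3.2.** *We have $m(V)=K$ and $m(v)\ge\frac12e^{-\Lambda}$ for all $v$. For every $U\subseteq V$, we have $m(U)\ge-\log|J_{UU}|$.*

*Proof.* The first claim is the identity $\operatorname{tr}\log\Sigma=\log|\Sigma|$.

For the second, note that $m(v)=\varphi(\Sigma)_{vv}$ because $J_{vv}=1$. Writing $\lambda=1/x$, we have

$$\varphi(x)=\int_1^\lambda\frac{y-1}y\,dy\ \ge\ \frac{(\lambda-1)^2}{2\max(1,\lambda)}=\frac{x-2+1/x}{2\max(1,x)} .$$

Thus $2e^\Lambda\varphi(\Sigma)\succeq\Sigma-2I+J$. The diagonal entries of the right side are $S_{vv}-1\ge1$.

For the third claim, take an orthonormal eigenbasis $w_j$ of $J_{UU}$ and extend each vector by zeros. By Jensen's inequality, $-\log(w_j^\top Jw_j)\le w_j^\top(-\log J)w_j$. Summing over $j$ completes the proof. ∎

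Now fix a node $v$. Let $V_r$ be the set of nodes at distance exactly $r$ from $v$, and let $h$ be the largest distance that occurs. For $0\le r\le h$, put $B_r=B(v,r)$ and

$$F_r=-\log|J_{B_rB_r}|,\qquad k_r=F_r-F_{r-1},\qquad\sigma_r=\|\Sigma_{V_rV_r}\|,$$

with $F_{-1}=0$. Then $F_0=0$, $F_h=K$, and $2\le\sigma_r\le e^\Lambda$. The next lemma says that the variance grows quickly wherever $F_r$ grows slowly.

**Lemma 3.3.** *Each $k_r$ is nonnegative, and for $0\le r<h$,*

$$\sigma_r\le20\,e^{k_r}\,(F_{r+1}-F_{r-1})\,\sigma_{r+1}. \tag{5}$$

*Proof.* The matrix $J$ is block tridiagonal with respect to the layers $V_r$. Denote its blocks by $J_{r,r'}$. Let $z\sim p$, and let $\Gamma_r$ be the covariance of $z_{V_r}$ given $z_{V\setminus B_r}$. This is the $V_r$ block of $(J_{B_rB_r})^{-1}$. Taking Schur complements, we find

$$\Gamma_0=1,\qquad\Gamma_{r+1}^{-1}=J_{r+1,r+1}-J_{r+1,r}\Gamma_rJ_{r,r+1},\qquad k_r=\log|\Gamma_r|.$$

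In particular, $\operatorname{tr}\Gamma_r^{-1}$ is at most the size of $V_r$. With $g_r=\|\Gamma_r\|$, Lemma 2.2(a) gives $k_r\ge\varphi(g_r)\ge0$ and $g_r\le e^{1+k_r}$. Since $1-1/x\le\log x$, we also have

$$\|J_{r+1,r}\Gamma_rJ_{r,r+1}\|\le\operatorname{tr}(J_{r+1,r}\Gamma_rJ_{r,r+1})=\operatorname{tr}(I-\Gamma_{r+1}^{-1})\le k_{r+1}.$$

Hence $\|\Gamma_rJ_{r,r+1}\|^2\le g_rk_{r+1}$. The mean of $z_{V_r}$ given $z_{V\setminus B_r}$ is $-\Gamma_rJ_{r,r+1}z_{V_{r+1}}$. The law of total covariance therefore yields

$$\sigma_r\le g_r(1+k_{r+1}\sigma_{r+1}). \tag{6}$$

If $g_r\le3/2$, then $g_r\le3\sigma_r/4$, and eq. (6) gives $\sigma_r\le6k_{r+1}\sigma_{r+1}$.

If $g_r>3/2$, then $k_r\ge\varphi(3/2)>1/14$, so $1\le7k_r\sigma_{r+1}$. In this case eq. (6) gives $\sigma_r\le7e^{1+k_r}(k_r+k_{r+1})\sigma_{r+1}$.

Both cases imply eq. (5), because $7e<20$. ∎

Multiplying these inequalities controls the increments of $F_r$. To control $F_r$ itself without losing a logarithmic factor, we weight the $j$th term by $j$, as in a classical proof of Carleman's inequality.

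**Proposition 3.4.** *Let $0<T\le K$ and $0<\varepsilon\le1/2$. For every node $v$,*

$$(1-\varepsilon)\sum_{r\ge1}\log_+\frac T{m(B(v,r))}\ \le\ \Lambda+\frac{30T}\varepsilon. \tag{7}$$

*Consequently,*

$$\mathcal I_{m/T}(v)\le3\Lambda+121T. \tag{8}$$

*Proof.* Let $\rho$ be the largest index with $F_\rho<T$. By Lemma 3.2, the terms with $r>\rho$ vanish, so in proving eq. (7) we may assume $\rho\ge1$. Eq. (5) shows that $F_j>F_{j-2}\geq0$ for $1\le j\le h$. For $1\le j\le\rho$, we may thus define the positive numbers

$$u_j=\log\frac T{F_j},\qquad\delta_j=1-\frac{F_{j-2}}{F_j}.$$

By Lemma 3.2, the sum in eq. (7) is at most $U=\sum_{j=1}^\rho u_j$.

Taking logarithms in eq. (5) with $r=j-1$, we get

$$u_j\le\log\frac{\sigma_j}{\sigma_{j-1}}+k_{j-1}+\log(20T\delta_j).$$

We sum over $j$ and use $\sigma_0\ge2$, $\sigma_\rho\le e^\Lambda$ and $F_{\rho-1}<T$. This gives

$$U\le\Lambda-\log2+T+\sum_{j=1}^\rho\log(20T\delta_j). \tag{9}$$

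We have $\delta_j=1$ for $j\le2$. For $j\ge3$, we have $\delta_j\le\log(F_j/F_{j-2})=u_{j-2}-u_j$. Therefore

$$\sum_{j=1}^\rho j\delta_j\le3+\sum_{j=3}^\rho j(u_{j-2}-u_j)\le3+4U,$$

since each $u_i$ has net coefficient at most four in the middle expression. Using $\log y\le y/e$, we obtain

$$\log(20T\delta_j)=\log\frac{80T}{e\varepsilon j}+\log\frac{e\varepsilon j\delta_j}4\le\log\frac{80T}{e\varepsilon j}+\frac{\varepsilon j\delta_j}4 .$$

By eq. (4), the sum in eq. (9) is then at most $80T/(e\varepsilon)+3\varepsilon/4+\varepsilon U$. Since $3\varepsilon/4<\log2$ and $\varepsilon+80/e<30$, this proves eq. (7).

With $\varepsilon=1/2$, eq. (7) bounds the terms $r\ge1$ of $\mathcal I_{m/T}(v)$ by $2\Lambda+120T$. By Lemma 3.2, the term $r=0$ is at most $\log_+(2Te^\Lambda)\le\Lambda+T$. This proves eq. (8). ∎

*Proof of the lower bound in Theorem 3.1.* Take $T=K$, so that $m/T$ is a probability measure. By Lemma 2.2(b), $\Lambda\le K+1$ and $K\ge\log s\ge\log2$. Eq. (8) gives

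$$\gamma_1(G)\le124K+3\le129K. \tag{10}$$

Thus $\gamma_1(G)+\log s\le130K$, and the entropy gap is $K/2$. ∎

### 3.2 A matching construction

Our targets are supported on spanning forests. An *$L$-forest* is a rooted forest without isolated nodes whose edges $f$ carry weights $y_f>0$ with two properties:

1. At each node, the edges to its children have total weight at most $1/16$.
2. Along each path descending from a root, $\sum_f\log(1/y_f)\le L$.

We give each root a large variance and let the weights transmit it to the other nodes.

**Lemma 3.5.** *Suppose an $L$-forest has $c$ trees, each with at most $n_0$ nodes, and total weight $Y$. Let $s\ge2$ and $\tau=se^L$. There is a target on this forest with $S_{vv}>s$ for all $v$ and*

$$K\le c\log\tau+2Y,\qquad\operatorname{cond}(C)\le8\tau\min(2\tau,n_0).$$

*Proof.* First consider one tree, with root $o$. Index a symmetric matrix $A$ and a vector $b$ by the other nodes. Set $A_{uw}=\sqrt{y_{uw}}$ and $b_w=\sqrt{y_{ow}}$ on edges, and set all other entries to zero.

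Write $A=M+M^\top$, where column $u$ of $M$ holds the entries for the children of $u$. These columns have disjoint supports and norms at most $1/4$. Hence $\|A\|\le1/2$. With $Q=I-A$, it follows that $0<b^\top Q^{-1}b\le1/8$. We may therefore choose $\theta>1$ with $\theta^2b^\top Q^{-1}b=1-1/\tau$. Define

$$J=\begin{pmatrix}1&-\theta b^\top\\-\theta b&Q\end{pmatrix}.$$

This matrix has unit diagonal. It is positive definite because the Schur complement of $Q$ is $1/\tau$. Its inverse is

$$\Sigma=\tau aa^\top+\begin{pmatrix}0&0\\0&Q^{-1}\end{pmatrix},\qquad a=\begin{pmatrix}1\\ \theta Q^{-1}b\end{pmatrix}.$$

All terms in $Q^{-1}b=\sum_{j\ge0}A^jb$ are nonnegative. Keeping only the path from $o$ to $v$ shows that $a_v>e^{-L/2}$. Thus $\Sigma_{vv}>s$ for all $v$.

Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and $\operatorname{tr}A=0$, we have

$$\log|\Sigma|=\log\tau-\log|Q|\le\log\tau+\operatorname{tr}A^2.$$

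The last term is at most twice the weight of the tree.

Next, $\|a\|^2\le1+2\theta^2b^\top Q^{-1}b\le3$, so $\|\Sigma\|\le3\tau+2\le4\tau$. A tree is bipartite, so $2I-J$ is similar to $J$ and is positive definite. Hence $\Sigma\succeq\frac12I$.

For a forest, take the product of these targets over its trees. The bounds on $K$ add. The matrix $C=S^{-1/2}\Sigma S^{-1/2}$ has its eigenvalues in $[1/(8\tau),2\tau]$. They are also at most $n_0$, which bounds the trace of each block. ∎

For example, take a shortest-path spanning tree of a large square lattice and give each edge weight $1/n$. Then $Y\le1$ and $L=O(\sqrt n\log n)$, so the gap is already $o(n)$. To reach the optimal order, we put larger weights on edges that serve many nodes. Chaining does this on any graph.

**Lemma 3.6.** *Let $t\ge\log(1+\Delta)$. Then $G$ has a spanning $44t$-forest with at most $6N(t)$ trees and total weight at most $tN(t)/2$.*

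*Proof.* Let $\mu$ attain $N=N(t)$. Note that $t\ge\log2$.

*Step 1: nets.* For $k\ge0$, let $r_k(v)$ be the least integer $r\geq0$ with $\mu(B(v,r))\ge\exp(-4^k)$. Exactly $r_k(v)$ terms of $\mathcal I_\mu(v)$ exceed $4^k$. The powers $4^k$ that lie below a number $x$ sum to at most $4x/3$. Hence

$$4^kr_k(v)\le t,\qquad\sum_k4^kr_k(v)\le\tfrac43t. \tag{11}$$

Scan the nodes in nondecreasing order of $r_k$, and keep $v$ if $B(v,r_k(v))$ is disjoint from the balls of all nodes kept earlier. The resulting set $W_k$ has at most $N\exp(4^k)$ elements. Every node $v$ is within distance $2r_k(v)$ of $W_k$. Fix $k_*$ with $4^{k_*}>t$. Then $r_{k_*}\equiv0$ and $W_{k_*}=V$.

*Step 2: a weighted forest.* For each $k<k_*$ and $w\in W_{k+1}$, choose a shortest path from $w$ to $W_k$. It has at most $2t4^{-k}$ edges. Offer each of these edges the weight $\exp(-4^{k+1})$. Let $x_f$ be the largest weight offered to $f$, and discard edges that receive no offer. Then

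$$\sum_fx_f\le\sum_{k\ge0}2tN4^{-k}=\tfrac83tN. \tag{12}$$

Starting at any $v\in W_{k_*}$, follow the chosen paths down to $W_0$. Let $\ell_k$ be the number of edges used in passing from $W_{k+1}$ to $W_k$. The triangle inequality gives $\ell_k\le2r_k(v)+\sum_{j>k}\ell_j$. By eq. (11),

$$\sum_k4^k\ell_k\le\tfrac83t+\tfrac13\sum_j4^j\ell_j,$$

and so $\sum_k4^{k+1}\ell_k\le16t$.

Assign each edge the length $\log(1/x_f)\ge4$, and take a shortest-path forest with root set $W_0$. It has at most $eN$ trees. Each descending path has length at most $16t$, and hence has at most $4t$ edges.

*Step 3: cutting heavy subtrees.* Visit the non-root nodes, children before parents. If the edges currently below $u$ have total weight at least $t$, delete the edge above $u$ and make $u$ a root. The subtrees cut off are disjoint, so by eq. (12) there are at most $\frac83N$ of them. Afterwards, the weight below each non-root node is less than $t$.

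*Step 4: attaching isolated nodes.* All isolated nodes of the forest belong to $W_0$. Choose a maximal matching among them in $G$, and make each matched pair a rooted tree. The remaining isolated nodes are pairwise nonadjacent in $G$. Attach each of them as a leaf to any neighbor.

Call the edges added in this step *new*, and give them weight $x_f=1/\Delta$. A descending path contains at most two new edges. There are at most $(e+\frac83)N\le6N$ trees, and their total weight is at most $\frac83tN+eN\le7tN$.

*Step 5: normalization.* Let $X_u$ be the total weight of the edges from $u$ to its children. For each such edge, put

$$y_f=\frac{x_f}{16(1+X_u)}.$$

Property 1 holds, and $\sum_fy_f\le tN/2$.

To check property 2, consider a path descending from a root $o$. It has at most $4t+2$ edges, and along it

$$\sum_f\log(1/x_f)\le16t+2\log\Delta\le18t.$$

At the root, $\log(1+X_o)\le\log(1+\Delta)\le t$. At any other node $u$ of the path, new edges contribute at most one to $X_u$. If $X_u'$ is the remaining contribution, then $\log(1+X_u)\le\log2+X_u'/2$. By Step 3, these values $X_u'$ sum to less than $t$. Altogether,

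$$\sum_f\log(1/y_f)\le18t+(4t+2)\log32+\tfrac32t\le44t,$$

where we used $2\log32\le10t$. ∎

Combining Lemmas 3.5 and 3.6 gives, for every $t\ge\log(1+\Delta)$, a target on $G$ with all $S_{vv}>s$ and

$$K\le N(t)\,(6\log s+265t),\qquad\operatorname{cond}(C)\le16s^2e^{88t}. \tag{13}$$

*Proof of the upper bound in Theorem 3.1.* By Proposition 2.3, we may take $t=\gamma_1(G)$ in eq. (13). Then $N(t)=1$, and the gap is at most $3\log s+133\gamma_1(G)$. ∎

These targets use only some edges of $G$. Because the inequalities $S_{vv}>s$ are strict, an arbitrarily small perturbation of $J$ gives every edge a nonzero interaction while preserving them.

### 3.3 Consequences for particular graphs

We can now identify all connected graphs on which shrinkage and delinkage can cancel per component while every variance is underestimated.

**Corollary 3.7.** *For a sequence of connected graphs with $n\to\infty$, the following are equivalent.*

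1. *The diameter is $o(n)$.*
2. *There are targets with entropy gap $o(n)$ and $\Psi_{vv}\le\Sigma_{vv}/2$ for all $v$.*
3. *There are targets with entropy gap $o(n)$ and $\Psi_{vv}\le\Sigma_{vv}/n$ for all $v$.*

*Proof.* Since $\log n\le\gamma_1(G)$, Theorem 3.1 shows that statements 2 and 3 are each equivalent to $\gamma_1(G)=o(n)$. By Proposition 2.3, so is statement 1. ∎

The table lists the smallest gap for several families. The implied constants may depend on a fixed degree bound or lattice dimension.

| Graph | Order of $\mathcal E(G)$ |
|---|---|
| Complete graph or star | $\log n$ |
| Bounded degree and diameter $O(\log n)$ | $(\log n)^2$ |
| Hypercube | $(\log n)^2$ |
| Cubic lattice in $d$ dimensions | $n^{1/d}$ |
| Path or cycle | $n$ |

All rows except the fourth follow from Proposition 2.3. For the second row, use $\beta_r\le(1+\Delta)^r$. For the hypercube with $n=2^d$ nodes, Hoeffding's inequality gives $\beta_r\le ne^{-d/8}$ when $r\le d/4$.

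For the nearest-neighbor lattice $\{1,\dots,\ell\}^d$, every ball of radius $r$ has at least $\min\{\ell,(r+1)/d\}^d$ nodes. For an integer $1\le a\le\ell$, let $\mu_a$ put mass $a^{-d}$ on each node. By eq. (4),

$$\mathcal I_{\mu_a}(v)\le d\sum_{j=1}^{da}\log\frac{da}j\le d^2a. \tag{14}$$

Taking $a=\ell$ gives $\gamma_1(G)\le d^2\ell$. The diameter gives a lower bound of the same order.

**Remark 3.8.** In the example of Margossian and Saul, the shrinkage factors are also bounded above. This additional feature does require growing degrees. Suppose $2\le S_{vv}\le s'$ for all $v$. Then $\sigma_1\le\Delta s'$, and eq. (6) with $r=0$ gives $m(B(v,1))\ge k_1\ge1/(\Delta s')$. By eq. (3), the per-component gap is at least $1/(2\Delta(\Delta+1)s')$.

## 4 Bounds from the Condition Number and the Degree

The targets of the last section may have a condition number that is exponential in $\gamma_1(G)$. We now ask how the smallest gap grows when the condition number is limited. We then sharpen the constants for graphs of bounded degree.

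### 4.1 Dependence on the condition number

Define

$$\Phi(t)=\min\{t,\gamma_1(G)\}\,N(t).$$

For $t\le\gamma_1(G)$, this is the cost of $N(t)$ roots, each with log-variance of order $t$. For larger $t$, it equals $\gamma_1(G)$.

**Theorem 4.1.** *For every connected graph $G$ and every $R\ge(1+\Delta)^{100}$,*

$$\frac1{500}\,\Phi(6\log R)\ \le\ \mathcal E(G,R)\ \le\ 140\,\Phi\Big(\frac{\log R}{100}\Big).$$

*The lower bound holds for every $R>1$.*

*Proof.* For the lower bound, consider a feasible target and let $t=6\log R$. If $t\ge\gamma_1(G)$, the claim follows from eq. (10). Otherwise, put $T=t/242$, which is at most $K$ by eq. (10). Since $\Lambda\le\log R$, eq. (8) gives $\mathcal I_{m/T}(v)\le t$ for all $v$. Hence $K/T\ge N(t)$, and the gap is at least $tN(t)/484$.

For the upper bound, apply eq. (13) with $s=2$ and $t=\min\{\gamma_1(G),(\log R)/100\}$. This choice satisfies $t\ge\log(1+\Delta)\ge\log2$. The gap is at most $136\,tN(t)$, and $\operatorname{cond}(C)\le64e^{88t}\le e^{94t}\le R$. ∎

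Some polynomial relation between $R$ and $\Delta$ is needed for the upper bound. On a star with center $o$, each leaf $w$ has $S_{ww}=1+J_{ow}^2S_{oo}$, and positive definiteness requires $\sum_wJ_{ow}^2<1$. If every leaf has $S_{ww}\ge2$, then $\operatorname{cond}(C)\ge S_{oo}>\Delta$.

**Corollary 4.2.** *For the cubic lattice in $d$ dimensions and $R\ge(1+2d)^{100}$,*

$$\mathcal E(G,R)\ \asymp\ n^{1/d}+\frac n{(\log R)^{d-1}},$$

*with constants that depend only on $d$.*

*Proof.* Let $\log2\le t\le\gamma_1(G)$. If $\mathcal I_\mu(v)\le t$, then $\mu(B(v,\lfloor t\rfloor))\ge1/e$, since otherwise more than $t$ terms would exceed one. Eq. (3) then gives $N(t)\ge n/(e(2t+1)^d)$.

Conversely, let $a=\max\{1,\lfloor t/d^2\rfloor\}$, which is at most $\ell$. The measure $\mu_a$ is feasible: use eq. (14) if $a>1$, and note that $\mathcal I_{\mu_1}=0$. Hence $N(t)\le n/a^d$.

Thus $N(t)\asymp n/t^d$ in this range. Since $\gamma_1(G)\asymp n^{1/d}$, we get $\Phi(t)\asymp n^{1/d}+n/t^{d-1}$ for all $t\ge\log2$. Now apply Theorem 4.1. ∎

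### 4.2 Sharp constants at bounded degree

Among graphs of a given maximum degree, regular trees are asymptotically extremal.

**Theorem 4.3.** *Fix $\Delta\ge3$, and let $\kappa=\log(\Delta-1)$. Let $G$ range over connected graphs of maximum degree at most $\Delta$.*

*(a) Among such graphs with $n$ nodes, as $n\to\infty$,*

$$\min_G\mathcal E(G)=(1+o(1))\frac{(\log n)^2}{4\kappa}.$$

*(b) Among such graphs of all sizes, as $R\to\infty$,*

$$\inf_G\frac{\mathcal E(G,R)}n=\exp\Big(-(1+o(1))\sqrt{2\kappa\log R}\Big).$$

*Proof.* We begin with the lower bounds. Here $\beta_r\le3e^{\kappa r}$. Apply eq. (7) with $T=1/2$, which is allowed because $K\ge\log2$, and average over $v$. The function $x\mapsto\log_+(T/x)$ is convex and nonincreasing. Jensen's inequality and eq. (3) therefore give

$$\sum_{r\ge1}\Big(\log\frac n{6K}-\kappa r\Big)_+\le\frac{\Lambda+15/\varepsilon}{1-\varepsilon}.$$

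The sum is at least the corresponding integral over $r\ge1$, which equals $\big(\log\frac n{6K}-\kappa\big)_+^2/(2\kappa)$. Hence

$$\log\frac n{6K}\le\kappa+\sqrt{\frac{2\kappa(\Lambda+15/\varepsilon)}{1-\varepsilon}}. \tag{15}$$

For (a), we may assume $K\le(\log n)^2/\kappa$, so that the left side is $(1-o(1))\log n$. Using $\Lambda\le K+1$ and $\varepsilon=1/\log n$, we obtain $K\ge(1-o(1))(\log n)^2/(2\kappa)$. For (b), use $\Lambda\le\log R$ and $\varepsilon=(\log R)^{-1/2}$ in eq. (15).

For the upper bounds, take the first $n$ nodes, in breadth-first order, of the rooted tree in which every node has $\Delta-1$ children. The resulting depth satisfies $h\le1+(\log n)/\kappa$. Give each edge between depths $j-1$ and $j$ the weight $e^{-\kappa j}/16$. This is an $L$-forest with

$$L=\tfrac12\kappa h(h+1)+h\log16,\qquad Y\le h/16.$$

Lemma 3.5 with $s=2$ gives $K\le\frac12\kappa h^2+O(h)$, which proves (a).

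For (b), take the complete tree of depth $h$, so that $e^{\kappa h}\le n\le e^{\kappa(h+1)}$. Lemma 3.5 gives

$$\log\operatorname{cond}(C)\le L+\log(16n)=\tfrac12\kappa h^2+O(h).$$

Choose the largest $h$ for which this bound is at most $\log R$. Then $h=(1+o(1))\sqrt{2(\log R)/\kappa}$, and the per-component gap is $O(h^2e^{-\kappa h})$. ∎

## 5 Discussion

We have determined, up to universal constants, how small the entropy gap of FG-VI can be on any connected graph when every variance is underestimated by a factor of at least two. The equicorrelated example of Margossian and Saul lies at one end of a scale that runs from $\log n$ to $n$, and $\gamma_1(G)$ gives the position of each graph on this scale. Since $\gamma_1(G)$ is the value of a convex program (Borst et al., 2021), it can be evaluated for a given model structure.

The entropy gap here is also the objective that FG-VI minimizes, so our results describe what this objective can certify. A divergence below $\gamma_1(G)/260$ guarantees that at least one variance is correct to within a factor of two. A divergence that is larger by a universal constant factor is compatible with every variance being wrong by a factor of $e^{\gamma_1(G)}$. Sparsity alone therefore does not make a small per-component divergence informative about variances. Theorem 4.1 quantifies how much a bound on the condition number helps.

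Two questions remain open. First, we have exact leading constants only for the extremal problems in Theorem 4.3, and it would be interesting to find the constant for the square lattice. Second, our lower bound uses the linearity of Gaussian conditional means. We do not know whether a bound of order $\gamma_1(G)$ on the KL divergence holds for all log-concave graphical models.

## References

A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probability Theory and Related Fields*, 168, 2017.

S. Borst, D. Dadush, N. Olver, and M. Sinha. Majorizing measures for the optimizer. *Innovations in Theoretical Computer Science*, 2021. arXiv:2012.13306.

B. Cseke and T. Heskes. Properties of Bethe free energies and message passing in Gaussian models. *Journal of Artificial Intelligence Research*, 41, 2011.

J. Ding, J. R. Lee, and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175, 2012.

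X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Mathematics*, 480, 1975.

V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. *Conference on Learning Theory*, 2018. arXiv:1802.06126.

D. Lacker, S. Mukherjee, and L. C. Yeung. Mean field approximations via log-concavity. *International Mathematics Research Notices*, 2024. arXiv:2206.01260.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2006.

C. C. Margossian and L. K. Saul. The shrinkage-delinkage trade-off: An analysis of factorized Gaussian approximations for variational inference. *Uncertainty in Artificial Intelligence*, 2023. arXiv:2302.09163.

C. C. Margossian, L. Pillaud-Vivien, and L. K. Saul. Variational inference for uncertainty quantification: An analysis of trade-offs. *Journal of Machine Learning Research*, 26, 2025. arXiv:2403.13748.

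J. Odgers, B. Riegler, S. Swaroop, and V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. *International Conference on Machine Learning*, 2026. arXiv:2606.25745.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

M. Talagrand. Majorizing measures without measures. *Annals of Probability*, 29, 2001.

R. E. Turner and M. Sahani. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press, 2011.
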